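# ROBUST ACTIVE INFERENCE WITHOUT A FIXED FLOOR: THE EXACT RATE OF NORMAL APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Residual-robust active statistical inference (RASI) chooses label-query probabilities by robust optimization and reports a Wald interval. Its existing guarantee is a central limit theorem with no rate, in which the budget fraction, robustness radius, pilot sample and a positive propensity floor all stay fixed. We determine the worst-case error of this normal approximation, up to constants, as a joint function of the expected label count $N$, the floor, the radius $\delta$ and the error in the fitted loading. The floor may be zero and the budget fraction may vanish. The score need not be affine in the outcome, and a consistent root is proved to exist. We assume bounded covariate terms and conditional third moments. With a fixed floor the error has order $N^{-1/2}$. With no floor and $\delta\le1$, it has order $1/(\delta\sqrt N)$ for loadings bounded away from zero. For exact loadings that cross zero, as in regression, the rate with no floor and a fixed radius is $N^{-5/16}$. Matching lower bounds give a necessary and sufficient condition for uniform asymptotic normality.

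## 1 INTRODUCTION

When labels are expensive and predictions are cheap, a few labels can remove the bias of an analysis based on the predictions (Angelopoulos et al., 2023). Active inference directs those labels to the units where prediction errors are expected to matter most (Zrnic & Candès, 2024). An overconfident uncertainty score can leave an important region almost unsampled. RASI (Anonymous, 2027) guards against this by minimizing the worst sampling risk over an $L_2$ ball of residual risks.

The main theorem of that paper (Theorem 5.1, formally Theorem A.4) says that the studentized RASI estimator is asymptotically normal. Its proof controls inverse probabilities through a fixed floor, and the conclusion is the same at every radius. Recent limit theorems for multiwave and fixed-size designs also assume a fixed floor (Kluger & Bates, 2026; Skalnes & Oberst, 2026). These results leave a basic question open: with $N$ labels, how small can the floor and the radius be, and how inaccurate can the fitted loading be, before the normal approximation fails?

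We answer this question for the unmodified RASI estimator and sandwich variance. There are three contributions. First, we show that the robust penalty creates a floor of its own, of order $\sqrt\delta\,\Lambda^{2/3}$ relative to uniform sampling, where $\Lambda$ is the loading. Second, we prove a finite-sample Berry–Esseen bound for general smooth estimating equations. It covers growing pilots and successive outcome-dependent batches. Third, we show that every term of the bound is attained. To our knowledge, this is the first sharp normal approximation for active inference in which query probabilities may vanish. Appendix C discusses related work.

## 2 VANISHING PROBABILITIES: LINEAR REGRESSION

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., and let $f$ be a fixed predictor. Label $i$ is queried when $\xi_i=1$. Given the data, the $\xi_i\sim\mathrm{Bernoulli}(p_i)$ are independent, and the $p_i$ depend only on $X_{1:n}$. Write $P_n$ for the sample average, $\gamma=P_np\in(0,1)$ for the prescribed budget fraction, and $N=n\gamma$.

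**Target direction.** For the first least-squares coefficient, the loading is $\Lambda=a^2$, where $a(x)=|e_1^\top(\mathbb EXX^\top)^{-1}x|$. Suppose the uncertainty score is zero and there is no floor. RASI then samples proportionally to $a^{4/3}$, up to the cap at one. Querying contributes a third moment of order $a^3/p^2\propto a^{1/3}$ in the target direction, which stays bounded as $a\to0$.

**Other directions.** The remaining coordinates of the score carry no factor $a$. If $a(X)$ has a density bounded below near zero, then $\mathbb E\,a^{-4/3}=\infty$, and these coordinates can have infinite variance under the population policy. A multivariate central limit theorem followed by the delta method is then unavailable. Yet these coordinates enter the sandwich variance, and they enter the estimate itself when the target is nonlinear.

## 3 THE ROBUST PENALTY AS A FLOOR

Let $v(x)\in[0,1]$ be the fitted residual-risk proxy, which need not be accurate. Let $\hat a_i\in[0,1]$ be the square root of the fitted loading. For bounded inputs these ranges are normalizations, since rescaling $\hat a$, or rescaling $(v,\delta)$ jointly, leaves the allocation unchanged.

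Write the floor as $\kappa\gamma$ with $\kappa\in[0,1)$. RASI sets $p_i=\gamma\hat u_i$, where $\hat u$ is a measurable solution of

$$\min_{\kappa\le u_i\le1/\gamma,\ P_nu=1}\ P_n\frac{\hat a^2v}{u}+\delta\Big(P_n\frac{\hat a^4}{u^2}\Big)^{1/2}.\tag{1}$$

We use $0/0=0$ and omit the penalty when $\delta=0$. Define

$$\tau=\min\{1,\sqrt\delta\},\qquad\omega=\kappa+\tau .$$

**Proposition 3.1 (Implicit floor).** *Suppose more than $N$ units have $\hat a_i>0$ and $v(X_i)+\delta>0$. Then (1) has a unique solution, and*

$$\hat u_i\ge\max\{\kappa,\ \omega\hat a_i^{4/3}/3\}.$$

*If $0<\omega<1$, then $P_n(\hat a^2v/\hat u)\le J_0/(1-\omega)+\omega$, where $J_0$ is the value of (1) at $\kappa=\delta=0$.*

The proof is in Appendix A.1. Where the loading is of order one, a radius $\delta$ acts like a relative floor $\sqrt\delta$. Its cost in the nominal criterion vanishes as $\omega\to0$, so it is useful to know how fast $\omega$ may shrink.

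## 4 BEYOND OUTCOME-AFFINE EQUATIONS

Let $\mathbb E\psi(X,Y;\beta^*)=0$ with $\psi,\beta^*\in\mathbb R^d$, and let $\theta^*=g(\beta^*)$. Split the score into $\psi^f(x;\beta)=\psi(x,f(x);\beta)$ and $\psi^r=\psi-\psi^f$. The corrected score is

$$\Psi_i(\beta)=\psi^f(X_i;\beta)+\frac{\xi_i}{p_i}\psi^r(X_i,Y_i;\beta).$$

When $\psi$ is affine in $y$, this equals the pseudo-outcome score used by RASI. Let $\hat\beta$ solve $P_n\Psi(\beta)=0$, let $\widehat M=P_n\partial\Psi(\hat\beta)$, and set

$$\hat\theta=g(\hat\beta),\quad \hat\varphi_i=-\nabla g(\hat\beta)^\top\widehat M^{-1}\Psi_i(\hat\beta),\quad \widehat V=P_n\hat\varphi^2,\quad T=\frac{\sqrt n(\hat\theta-\theta^*)}{\sqrt{\widehat V}}.$$

Put $T=0$ when it is undefined.

**Conditions.** Let $M=\mathbb E\,\partial\psi(X,Y;\beta^*)$, $b=-M^{-\top}\nabla g(\beta^*)$ and $Z=b^\top\psi^r(X,Y;\beta^*)$. Fix $K\ge10$, a loading error $\varepsilon\in[0,1]$, and a function $\bar a(x)\in[0,1]$, the population version of $\hat a$.

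- **(A1) Smoothness.** We have $d\le K$ and $\|M^{-1}\|\le K$. On $\|\beta-\beta^*\|\le1/K$, the maps $g,\psi^f,\psi^r$ are twice continuously differentiable. There the first two derivatives of $g$ are bounded by $K$, as are $\psi^f$ and its first two derivatives. The map $\psi^r$ and its first two derivatives are bounded by $H(X,Y)$, where $\mathbb E(H^3\mid X)\le K$.
- **(A2) Loading.** $|Z|\le\{\bar a(X)+\varepsilon\}H$ and $\mathbb E\sqrt{\mathrm{Var}(Z\mid X)}\ge1/K$.
- **(A3) Nondegenerate program.** The set $G=\{\bar a\ge1/K,\ v+\delta\ge1/K\}$ has probability at least $\gamma+1/K$.
- **(A4) Batch fitting.** The $\hat a_i$ are functions of $X_{1:n}$. With $\zeta=\max_i|\hat a_i-\bar a(X_i)|$, either $\zeta=0$, or both $\|\zeta\|_4\le KN^{-1/2}$ and $\varepsilon^2\le K(\kappa+N^{-1/2})$.

Condition (A3) quantifies the positivity condition of Anonymous (2027), which implies it for some $K$. It allows $v$ to vanish on a large region where the true error is large.

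**Three geometries.** The loading is:

- *separated* if $\bar a\ge1/K$;
- *crossing* if $\mathbb P(\bar a\le y)\le Ky$ and $\|P_n\mathbf 1\{\hat a\le y\}\|_2\le Ky$ for all $y\ge n^{-2/3}$;
- *unrestricted* if nothing further is assumed.

Means and marginal log odds ratios are separated. Linear and logistic coefficients with continuous covariates are the main crossing examples. Appendix A.4 checks these cases.

## 5 THE EXACT RATE FOR RASI INFERENCE

Let $k=\kappa+\varepsilon N^{-1/2}+N^{-3/4}$. Set $w=0$, $w=(k/\omega)^{3/4}$ or $w=1$ in the separated, crossing or unrestricted geometry, respectively. Define

$$\boxed{\ R=\frac1{\sqrt N}\left(\frac1{\omega^2}+\frac wk+\frac{w\,\varepsilon^3}{k^2}\right)\ }\tag{2}$$

with $R=\infty$ if $\omega=0$.

**Theorem 5.1 (Exact rate, informal).** *In each geometry, uniformly in $(n,\gamma,\kappa,\delta,\varepsilon)$,*

$$\sup_{\text{instances satisfying (A1)–(A4)}}\ \sup_t|\mathbb P(T\le t)-\Phi(t)|\ \asymp\ \min\{1,R\}.$$

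*The upper bound holds at every sample size. The lower bound holds when $\gamma\le1/2$ and $N$ exceeds an absolute constant.*

Theorem A.4 below is the formal statement. It follows that Wald intervals have coverage error $O(R)$ at every level. For $\gamma\le1/2$ and $N\to\infty$, the central limit theorem holds uniformly **if and only if** $R\to0$.

The three terms in (2) have different causes. The first comes from rare errors in a region where the proxy is overconfident. The second comes from curvature acting on the noisy directions of Section 2. The third comes from units whose fitted loading is near zero while their true loading is not.

**Learned inputs.** The constants depend only on $K$. We can therefore condition on a growing pilot or on earlier batches, and the fitted predictor, proxy and radius need not converge (Corollary A.5).

**Scope.** The limit theorem of Anonymous (2027) uses second moments and one derivative. It covers heavy-tailed instances outside (A1) when all tuning parameters are fixed. Our lower bounds are worst-case statements about Kolmogorov distance, with instances that depend on $N$. A particular target, or a particular two-sided interval, can do better.

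## 6 TUNING REGIMES

The table evaluates (2). Every rate is truncated at one, and the last column assumes $N\to\infty$ and $\gamma\le1/2$.

| Geometry | Tuning | Worst-case error | Uniform CLT iff |
|---|---|---|---|
| any | $\kappa\asymp1$ | $N^{-1/2}$ | always |
| any | $\delta=0$ | $\kappa^{-2}N^{-1/2}$ | $\kappa\gg N^{-1/4}$ |
| separated | $\kappa=0,\ \delta\le1$ | $\delta^{-1}N^{-1/2}$ | $\delta\gg N^{-1/2}$ |
| crossing | $\kappa=\varepsilon=0,\ \delta\le1$ | $\delta^{-1}N^{-1/2}+\delta^{-3/8}N^{-5/16}$ | $\delta\gg N^{-1/2}$ |
| crossing | $\kappa=0,\ \delta=1$ | $N^{-5/16}+\varepsilon^{7/4}N^{1/8}$ | $\varepsilon\ll N^{-1/14}$ |
| crossing | $\delta=1,\ \varepsilon\asymp1$ | $\kappa^{-5/4}N^{-1/2}$ | $\kappa\gg N^{-2/5}$ |
| unrestricted | $\delta=1,\ \varepsilon=0$ | $\kappa^{-1}N^{-1/2}$ | $\kappa\gg N^{-1/2}$ |

The first row includes the tuning regime of the earlier theorem and extends it to $\gamma\to0$. The third and fourth rows show that a radius with $N^{-1/2}\ll\delta\ll1$ gives uniform validity with no floor. By Proposition 3.1, its nominal cost also vanishes.

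If the loading is fitted entirely on a pilot of size $m$, with $\varepsilon=O_P(m^{-1/2})$, the fifth row shows that $m\gg N^{1/7}$ suffices. The last two rows identify cases where a floor remains necessary.

## AI USE STATEMENT

The results, proofs and text of this paper were produced by an AI system.

## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

Anonymous. Robust active statistical inference: Separate geometry from uncertainty. Submitted to ICLR, 2027.

V. Bentkus, M. Bloznelis, and F. Götze. A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *Journal of Theoretical Probability*, 9:765–796, 1996.

A. Bikelis. Estimates of the remainder term in the central limit theorem. *Litovsk. Mat. Sb.*, 6:323–346, 1966.

L. H. Y. Chen and Q.-M. Shao. Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13:581–599, 2007.

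J. Dorn. How much weak overlap can doubly robust t-statistics handle? arXiv:2504.13273, 2025.

D. M. Kluger and S. Bates. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933, 2026.

W. Lehmacher and G. Wassmer. Adaptive sample size calculations in group sequential trials. *Biometrics*, 55:1286–1290, 1999.

J. Leiner, A. Bibaut, N. Kallus, A. Ramdas, and K. Khamaru. Adaptive inference for functionals of M-estimands. arXiv:2609.39274, 2026.

P. Li, T. Zrnic, and E. J. Candès. Robust sampling for active statistical inference. *NeurIPS*, 2025.

V. L. Ma and E. J. Candès. Optimized labeling resource allocation for prediction-assisted inference via OPAL. arXiv:2606.03211, 2026.

X. Ma and J. Wang. Robust inference using inverse probability weighting. *Journal of the American Statistical Association*, 115:1851–1860, 2020.

I. Pinelis and R. Molzon. Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electronic Journal of Statistics*, 10:1001–1063, 2016.

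E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

D. P. Wiens. Bias constrained minimax robust designs for misspecified regression models. In *Advances in Stochastic Simulation Methods*, pp. 117–133. Birkhäuser, 2000.

S. Wu, Y. Nair, A. Maechler, and E. J. Candès. Pro-active inference. arXiv:2610.34681, 2026.

K. W. Zhang, L. Janson, and S. A. Murphy. Inference for batched bandits. *NeurIPS*, 2020.

T. Zrnic and E. J. Candès. Active statistical inference. *ICML*, 2024.

## A FORMAL STATEMENTS AND PROOFS

We describe the allocation, bound its dependence on the evaluation covariates, and prove a normal approximation for studentized sums with quadratic remainders. Appendix A.4 combines these steps.

Constants $c,C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $K$. We write $P$ for expectation over $X$.

### A.1 Structure of the allocation

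For $a,v\in[0,1]$, $\mu\ge0$ and $\lambda>0$, let $q$ be the positive root of

$$a^2v/q^2+\mu a^4/q^3=\lambda,$$

with $q=0$ if both coefficients vanish. Put $U(a,v;\mu,\lambda)=\mathrm{clip}_{[\kappa,1/\gamma]}(q)$. For $q>0$ and $x=a^2v/(\lambda q^2)\in[0,1]$, implicit differentiation gives

$$\frac{\partial\log q}{\partial\log a}=\frac{4-2x}{3-x},\qquad\frac{\partial\log q}{\partial\log\lambda}=-\frac1{3-x},\qquad\frac{\partial\log q}{\partial\log\mu}=\frac{1-x}{3-x}.\tag{3}$$

These lie in $[1,\frac43]$, $[-\frac12,-\frac13]$ and $[0,\frac13]$, respectively.

**Lemma A.1 (Allocation).** *Consider (1) with a probability measure $\Pi$ in place of $P_n$ and $a$ in place of $\hat a$. Suppose $G_a=\{a\ge1/(2K),\ v+\delta\ge1/K\}$ has mass at least $\gamma+1/(2K)$. Let $\mu$ range over $(0,\infty)$ if $\delta>0$, and let $\mu=0$ otherwise.*

*(i) For each $\mu$, some $\lambda$ gives $\Pi U=1$. Every such $\lambda$ is at most $1+\mu$ and gives the same function $u_\mu$ almost everywhere. For $r\ge1$, we have $r^{-1/2}u_\mu\le u_{r\mu}\le r^{1/2}u_\mu$.*

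*(ii) Let $S_\mu=\|a^2/u_\mu\|_{L_2(\Pi)}$. The unique minimizer is $u_\mu$, where $\mu$ solves $\mu S_\mu=\delta$ if $\delta>0$. In that case $\log(\mu S_\mu)$ increases in $\log\mu$ with slopes in $[\frac12,\frac32]$.*

*(iii) At the optimal $\mu$, for all $\lambda\le1+\mu$ and $a',v'\in[0,1]$,*
$$U(a',v';\mu,\lambda)\ge\max\{\kappa,\omega a'^{4/3}/3\}.$$

*(iv) At the optimal $(\mu,\lambda)$, the set $G'=G_a\cap\{u_\mu\le\bar u\}$, where $\bar u=\{\gamma+1/(4K)\}^{-1}$, has mass at least $1/(4K)$. Moreover $S_\mu\gtrsim1$, $\lambda\gtrsim1+\mu$, and $U(\cdot,v';\mu,\lambda)$ is $C$-Lipschitz.*

*Proof.* (i) The mean $\Pi U$ is continuous and nonincreasing in $\lambda$. Its limit at $0$ is at least $\Pi(G_a)/\gamma>1$, and its limit at $\infty$ is $\kappa<1$. This gives existence. Ordered functions with equal means coincide, which gives uniqueness of $u_\mu$.

On a set of positive mass $u_\mu\ge1$. There $q\ge1$, so $\lambda\le1+\mu$. By (3),

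$$r^{-1/2}q(\mu,\lambda)\le q(r\mu,r\lambda)\le q(\mu,\lambda)\le q(r\mu,\lambda)\le r^{1/3}q(\mu,\lambda).$$

Hence a multiplier for $r\mu$ lies in $[\lambda,r\lambda]$, and the comparison follows.

(ii) Let $y=\{\mu/(1+\mu)\}^{1/3}$. For $\lambda\le1+\mu$ we have $U(a',v';\mu,\lambda)\ge ya'^{4/3}$, so $0<S_\mu\le1/y$ when $\mu>0$. The slope bounds follow from (i), and they show that $\mu S_\mu=\delta$ has exactly one solution.

Write $u=u_\mu$. For feasible $u'$, Cauchy–Schwarz bounds the penalty below by $\mu\Pi\{a^4/(uu')\}$. Thus the objective plus $\lambda\Pi u'$ is at least

$$\Pi\{(a^2v+\mu a^4/u)/u'+\lambda u'\},$$

with equality at $u'=u$. By the definition of $U$, the integrand has the unique minimizer $u'=u$ on $[\kappa,1/\gamma]$. This argument also covers $\delta=\mu=0$.

(iii) Assume $\delta>0$, since the other case is immediate. We have $\delta\le\mu/y=(1+\mu)y^2$. So $y\ge\sqrt{\delta/2}$ if $\mu\le1$, while $y\ge2^{-1/3}$ if $\mu\ge1$. In both cases $y\ge\tau/\sqrt2$. Finally, $\max\{\kappa,\tau/\sqrt2\}\ge\omega/3$.

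(iv) Markov's inequality gives the mass of $G'$. On $G'$ the cap is inactive, so $0<q\le u\le4K$. Hence $S_\mu\gtrsim1$, and $\lambda\gtrsim v+\mu$ on $G'$. If $\delta<1/(2K)$, then $v\ge1/(2K)$ there. Otherwise $\mu\ge y^3\gtrsim1$. Thus $\lambda\gtrsim1+\mu$. This implies $q\lesssim a'$ for every $(a',v')$, and (3) gives the Lipschitz bound. □

*Proof of Proposition 3.1.* Lemma A.1 applies for some $K$, and (ii)–(iii) give the first claim. For the second, let $u'$ attain $J_0$. The allocation $(1-\omega)u'+\omega$ is feasible in (1). Its objective is at most $J_0/(1-\omega)+\delta/\omega$, and $\delta\le\omega^2$. □

### A.2 Stability of the batch variance

The probabilities depend on all the covariates, so the conditional variance can be correlated with the covariate part of the estimation error. We show that this variance concentrates.

In proving the upper bound we may assume $R\le c$. Since $\omega\le2$, it follows that $N$ is large, $N^{-1/2}\le4R$ and $\omega\ge N^{-1/4}$. Put $\varepsilon_1=\varepsilon+N^{-1/4}$ and $k_0=\varepsilon_1N^{-1/2}$, so that $k=\kappa+k_0$. Define

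$$\ell(a)=k+\omega a^{4/3},\qquad e(a)=\frac1{\sqrt N}\Big\{\frac1{\omega^2}+\frac1{\ell(a)}+\frac{\varepsilon_1^3}{\ell(a)^2}\Big\},\qquad\mathcal E=P_n\{e(\hat a)+e(\bar a)\}.$$

Let $u^*,\mu^*,\lambda^*,S^*,G'$ come from Lemma A.1 applied to $(P,\bar a)$. With $z_j(X)=\mathbb E(Z^j\mid X)$ for $j=1,2$, set

$$\mathcal V(u)=P_n\frac{z_2}{u\vee k_0},\qquad\mathcal V_*=P\frac{z_2}{u^*\vee k_0},\qquad\sigma_*^2=\mathcal V_*-\gamma Pz_1^2.$$

Since $u^*\vee k_0\le1/\gamma$ and $P(u^*\vee k_0)\le2$, Cauchy–Schwarz and (A2) give

$$\sigma_*^2\ge P\frac{\mathrm{Var}(Z\mid X)}{u^*\vee k_0}\ge\frac1{2K^2}.\tag{4}$$

As $z_1$ is bounded, we also have $\sigma_*^2\asymp\mathcal V_*$.

**Lemma A.2 (Stability).** *There is an event $\Omega_1$, determined by $X_{1:n}$, with $\mathbb P(\Omega_1^c)\lesssim R$. On it $\zeta\le N^{-1/4}$ and Lemma A.1 applies to $(P_n,\hat a)$. Moreover,*

$$\|\mathcal E\mathbf 1_{\Omega_1}\|_2+\big\|\{\mathcal V(\hat u)/\mathcal V_*-1\}\mathbf 1_{\Omega_1}\big\|_{4/3}\lesssim R.$$

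*Proof.* Let $G''=G'\cap\{u^*\ge2\kappa\}$ and

$$\Theta=\zeta+|P_nu^*-1|+\omega^2\Big|(P_n-P)\frac{\bar a^4}{u^{*2}}\Big|+|(P_n-P)\mathbf 1_G|+|(P_n-P)\mathbf 1_{G''}|.$$

Since $Pu^{*2}\le1/\gamma$ and $\bar a^4/u^{*2}\le9/\omega^2$, we have $\|\Theta\|_2\lesssim N^{-1/2}$. Take $\Omega_1=\{\Theta\le c_1\omega^2,\ \zeta\le N^{-1/4}\}$ with $c_1$ small. Markov's inequality bounds $\mathbb P(\Omega_1^c)$. By (A3), the hypothesis of Lemma A.1 holds for the sample on $\Omega_1$. We work on this event.

*The bound on $\mathcal E$.* Note that $\varepsilon_1^3/k^2\lesssim\varepsilon^3/k^2+1/k$. In the unrestricted geometry use $\ell\ge k$, and in the separated geometry use $\ell\gtrsim\omega$. In the crossing geometry, $w\ge n^{-2/3}$ and

$$\ell(a)^{-j}\lesssim k^{-j}\sum_{l\ge0}2^{-4lj/3}\mathbf 1\{a\le2^lw\},\qquad j=1,2.$$

For both $a=\hat a$ and $a=\bar a$, the sample mean of the $l$th indicator has $L_2$ norm $O(2^lw)$. The series therefore sums to $O(wk^{-j})$. This proves the bound on $\mathcal E$, and the same argument gives $Pe(\bar a)\lesssim R$.

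For the variance, we pass from the population solution to $\hat u$ through

$$u^{(0)}=U(\bar a,v;\mu^*,\lambda^*),\qquad u^{(1)}=U(\hat a,v;\mu^*,\lambda^*),\qquad u^{(2)}=U(\hat a,v;\mu^*,\lambda^\circ),$$

where $\lambda^\circ$ enforces $P_nu^{(2)}=1$. Write $S_n(u)^2=P_n(\hat a^4/u^2)$.

*Step 0: sampling error.* Since $z_2\lesssim\bar a^2+\varepsilon^2$ and $u^*\vee k_0\gtrsim\ell(\bar a)$,

$$\mathbb E\{\mathcal V(u^{(0)})-\mathcal V_*\}^2\lesssim\frac1nP\frac{\bar a^4+\varepsilon^4}{\ell(\bar a)^2}\lesssim N^{-1/2}Pe(\bar a)\lesssim R^2.$$

*Step 1: changing the loading.* Lemma A.1(iv) gives $|u^{(1)}-u^{(0)}|\lesssim\zeta$, so $|P_nu^{(1)}-1|\lesssim\Theta$. By (3), the derivative of $a\mapsto a^4/U^2$ lies between $0$ and $4a^3/U^2\le36/\omega^2$. Hence $S_n(u^{(1)})/S^*=1+O(\Theta/\omega^2)$.

Let $d_i$ and $s_i$ be the absolute difference and the sum of $1/(u_i^{(0)}\vee k_0)$ and $1/(u_i^{(1)}\vee k_0)$. If $\bar a(X_i)>2\zeta$, then (3) gives $d_i\lesssim s_i\zeta/\bar a(X_i)$. Otherwise use $d_i\le s_i$. In both cases $\bar a(X_i)^2d_i\lesssim\zeta s_i$.

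The Lipschitz bound also gives $\kappa d_i\lesssim\zeta s_i$. So either alternative in (A4) yields $\varepsilon^2d_i\lesssim(\zeta+N^{-1/2})s_i$. Lemma A.1(iii) gives $P_ns\lesssim\sqrt N\mathcal E$, and therefore

$$|\mathcal V(u^{(1)})-\mathcal V(u^{(0)})|\lesssim(1+\sqrt N\zeta)\mathcal E.$$

*Step 2: restoring the budget.* First suppose $P(G'')\ge1/(8K)$. Sample units in $G''$ make up a fraction at least $1/(16K)$. They have $u^{(0)}\gtrsim\omega$ and lie a constant factor away from both clipping bounds. The same holds for $u^{(1)}$, since $\hat a/\bar a=1+O(\zeta)$ there.

Multiplying $\lambda^*$ by $\exp(x)$, with $|x|\le c$, moves each of these units by at least $c\omega|x|$. No unit moves in the opposite direction. We can thus take $|\log(\lambda^\circ/\lambda^*)|\lesssim\Theta/\omega$. Both $\mathcal V$ and $S_n$ then change by a factor $1+O(\Theta/\omega)$.

Otherwise $P(G'\setminus G'')\ge1/(8K)$. On this set $c\omega\le u^*<2\kappa$, so $\kappa\gtrsim\omega$ and $S^*\gtrsim1/\kappa$. The differences $u_i^{(2)}-u_i^{(1)}$ share a sign, so $P_n|u^{(2)}-u^{(1)}|\lesssim\Theta$. Hence $\mathcal V$ changes by $O(\Theta/\kappa^2)$, and $S_n^2$ changes by $O(\Theta/\kappa^3)=O(S^{*2}\Theta/\kappa)$.

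In either case $S_n(u^{(2)})/S^*=1+O(\Theta/\omega^2)$.

*Step 3: restoring the radius.* If $\delta=0$, then $\hat u=u^{(2)}$. Otherwise $\mu^*S_n(u^{(2)})=\delta\{1+O(\Theta/\omega^2)\}$. By Lemma A.1(ii), the sample multiplier satisfies $|\log(\hat\mu/\mu^*)|\lesssim\Theta/\omega^2$. Part (i) then gives $\hat u_i=u_i^{(2)}\{1+O(\Theta/\omega^2)\}$ uniformly in $i$.

Combining the steps with $\mathcal V_*\gtrsim1$,

$$|\mathcal V(\hat u)/\mathcal V_*-1|\lesssim\Theta/\omega^2+(1+\sqrt N\zeta)\mathcal E+|\mathcal V(u^{(0)})-\mathcal V_*|.$$

Hölder's inequality and (A4) complete the proof. □

### A.3 Studentized sums with quadratic remainders

We use two published inequalities. Let $x_i$ be centered functions of independent observations, with $\sum\mathbb Ex_i^2=1$ and $W=\sum x_i$. Bikelis (1966) proved

$$|\mathbb P(W\le y)-\Phi(y)|\le C(1+|y|)^{-3}\sum\mathbb E|x_i|^3.\tag{5}$$

Let $\Delta$ be a function of the observations, and let $\Delta_i$ be a function of all but the $i$th. Chen & Shao (2007, Theorem 2.1) proved

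$$\sup_y|\mathbb P(W+\Delta\le y)-\Phi(y)|\le6.1\sum\mathbb E|x_i|^3+\mathbb E|W\Delta|+\sum\mathbb E|x_i(\Delta-\Delta_i)|.\tag{6}$$

The next lemma needs only second moments of the vectors that generate the remainder.

**Lemma A.3.** *Let $(\chi_i,\eta_i)$ be independent centered pairs, with $\chi_i$ real and $\eta_i$ Euclidean. Let $A,\nu_1,\dots,\nu_n$ be constants. Put $W=\sum\chi_i$, $\sigma^2=\mathbb EW^2$ and $B=\sum\nu_i^2$, and assume $\sigma\gtrsim1$ and $B\lesssim1$. For a constant $L$, suppose*

$$L\ge\sum\mathbb E|\chi_i|^3+\sum\mathbb E\|\eta_i\|^2+\max|\nu_i|,$$

*and let $\Gamma=L+\|\sum\eta_i\|^2+\sum\|\eta_i\|^2$. Suppose that, outside an event of probability at most $L$, there are $r_1,r_2$ with $|r_1|+|r_2|\lesssim\Gamma$ such that*

$$T=\frac{A+W+r_1}{\{\sum(\chi_i+\nu_i)^2\}^{1/2}+r_2}$$

*whenever the denominator is positive. Then*

$$\sup_t\Big|\mathbb P(T\le t)-\Phi\Big(\frac{t\sqrt{\sigma^2+B}-A}\sigma\Big)\Big|\lesssim e^{C|A|}L.$$

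*Proof.* Divide the numerator and denominator by $\sqrt{\sigma^2+B}\gtrsim1$. It then suffices to prove the bound $Ce^{|A|}L$ when $\sigma^2+B=1$, $\sigma\gtrsim1$ and $L\le c$. It also suffices to treat $t\ge0$, by applying the result to $-T$ and taking one-sided limits.

*Truncation.* Replace $\chi_i$ by the centered version of $\chi_i\mathbf 1\{|\chi_i|\le1\}$. Outside an event of probability at most $L$, the absolute changes sum to at most $L$, and we absorb them in $r_1,r_2$. Now $|\chi_i|\le2$, $\mathbb EW^2=\sigma^2+O(L)$ and $\mathbb Ee^W\lesssim1$.

*Linearization.* Let $Q_i=\chi_i^2-\mathbb E\chi_i^2+2\nu_i\chi_i$ and $Q=\sum Q_i$. The $Q_i$ are bounded, and

$$\sum\mathbb E(Q_i^2+|Q_i|^3+|\chi_iQ_i|)\lesssim L.$$

Append $Q_i$ to $\eta_i$ as a new coordinate, so that $Q^2\le\Gamma$ and still $\mathbb E\Gamma\lesssim L$. On an event $\Omega_0$ of probability $1-O(L)$, the representation of $T$ holds and $\Gamma$ is below a small constant. There the denominator equals $1+Q/2+O(\Gamma)$ and is positive.

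Put $h=1+t$, $y=t-A$, $x_i=\chi_i-tQ_i/2$ and $W_t=\sum x_i$. On $\Omega_0$, the event $T\le t$ is equivalent to $W_t+r\le y$ for some $|r|\le Ch\Gamma$. Since $\Gamma$ and $Q$ are small on $\Omega_0$,

$$W_t\ge y-Ch\Gamma\quad\text{implies}\quad W\ge t/2-|A|-1.\tag{7}$$

*Large $t$.* Let $c_2$ be a small constant and suppose $h^2L>c_2$. By (7),
$$\mathbb P(T>t)\lesssim L+e^{|A|-t/2}\lesssim e^{|A|}L.$$
Also $1-\Phi(y/\sigma)\le e^{1/2-y}\lesssim e^{|A|}L$.

*Moderate $t$.* Suppose $h^2L\le c_2$. Then $\mathrm{Var}\,W_t=\sigma^2+O(h^2L)\asymp1$, $|x_i|\lesssim h$, and $\sum\mathbb E|x_i|^3\lesssim h^3L$. Apply (5) and replace the variance by $\sigma^2$ to obtain

$$|\mathbb P(W_t\le y)-\Phi(y/\sigma)|\lesssim\frac{h^3L}{(1+|y|)^3}\le(1+|A|)^3L.$$

Define the tilted law $d\tilde{\mathbb P}=e^Wd\mathbb P/\mathbb Ee^W$. By (7),

$$|\mathbb P(T\le t)-\mathbb P(W_t\le y)|\lesssim L+e^{|A|-t/2}\,\tilde{\mathbb P}(|W_t-y|\le Ch\Gamma).\tag{8}$$

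Under $\tilde{\mathbb P}$ the pairs remain independent, and each has density in $[e^{-4},e^4]$ relative to its original law. Their variances and absolute moments therefore change by bounded factors. Moreover,

$$\sum\|\tilde{\mathbb E}\eta_i\|\lesssim\sum\|\mathbb E\,\eta_i(e^{\chi_i}-1)\|\lesssim\sum\mathbb E|\chi_i|\|\eta_i\|\lesssim\sqrt L.$$

Let $x_i^\circ,\eta_i^\circ$ be the versions centered under $\tilde{\mathbb P}$. Put $W^\circ=\sum x_i^\circ$, and define $\Gamma^\circ$ from the $\eta_i^\circ$ as $\Gamma$ was defined from the $\eta_i$. The last display gives $\Gamma\lesssim\Gamma^\circ$. Expanding by independence,

$$\tilde{\mathbb E}(W^{\circ2}\Gamma^\circ)\lesssim L+\Big(\sum\tilde{\mathbb E}|x_i^\circ|\|\eta_i^\circ\|\Big)^2+\sum\tilde{\mathbb E}x_i^{\circ2}\|\eta_i^\circ\|^2\lesssim h^2L.$$

Hence $\tilde{\mathbb E}|W^\circ|\Gamma^\circ\le\{\tilde{\mathbb E}(W^{\circ2}\Gamma^\circ)\,\tilde{\mathbb E}\Gamma^\circ\}^{1/2}\lesssim hL$.

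Let $\Gamma_i^\circ$ be $\Gamma^\circ$ with $\eta_i^\circ$ omitted. Then
$$|\Gamma^\circ-\Gamma_i^\circ|\le2\|\eta_i^\circ\|^2+2\|\eta_i^\circ\|\,\Big\|\sum_{j\ne i}\eta_j^\circ\Big\|,$$
so $\sum\tilde{\mathbb E}|x_i^\circ||\Gamma^\circ-\Gamma_i^\circ|\lesssim hL$.

Standardize, apply (6) with $\Delta=\pm Ch\Gamma^\circ$, and subtract the two approximations. The tilted probability in (8) is $O(h^3L)$. Since $h^3e^{-t/2}$ is bounded, the lemma follows. □

### A.4 Batch inference and learned inputs

**Theorem A.4 (Exact rate).** *Fix $K\ge10$ and one of the three geometries, and define $R$ by (2).*

*(a) There are $r_0,C>0$, depending only on $K$, such that the following holds under (A1)–(A4). With probability at least $1-CR$, the corrected equation has exactly one root within distance $r_0$ of $\beta^*$. If $\hat\beta$ is a measurable root chosen in that ball whenever possible, then*

$$\sup_t|\mathbb P(T\le t)-\Phi(t)|\le CR.$$

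*(b) There are absolute constants $c,N_0>0$ with the following property. For all $\gamma\le1/2$, $N\ge N_0$, $\kappa\in[0,1)$, $\delta\ge0$ and $\varepsilon\in[0,1]$, some instance of that geometry satisfies (A1)–(A4) and*

$$|\mathbb P(T\le0)-1/2|\ge c\min\{1,R\}.$$

*The instance has $d=2$, $\zeta=0$, an outcome-affine score and a unique root.*

Part (b) is proved in Appendix B.

*Proof of (a).* Condition on covariates in $\Omega_1\cap\{\mathcal E\le1\}$. By Lemma A.2, the complement has probability $O(R)$. Moments in Steps 1–3 are conditional unless stated otherwise.

*Step 1: units that are almost never queried.* Let $J=\{i:\hat u_i<k_0\}$. Lemma A.1(iii) gives $\hat u_i\gtrsim\ell(\hat a_i)$ off $J$. On $J$ it gives $\ell(\hat a_i)\le5k_0$, so $e(\hat a_i)\gtrsim\sqrt N\varepsilon_1$. Hence

$$\sqrt N\varepsilon_1P_n\mathbf 1_J\lesssim\mathcal E.\tag{9}$$

On $J$ we also have $\hat a_i^{4/3}\le3k_0/\omega\le3\varepsilon_1^2$. Since $\bar a+\varepsilon\le\hat a+\varepsilon_1$,

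$$|z_1|\lesssim\varepsilon_1,\qquad z_2\lesssim\varepsilon_1^2\qquad\text{on }J.\tag{10}$$

The probability of any query in $J$ is at most $Nk_0P_n\mathbf 1_J\lesssim\mathcal E$. The expansions below hold on the event that there is none.

*Step 2: the root and the sandwich variance.* Let $F_i$ collect $\psi^r(X_i,Y_i;\beta^*)$, its derivative, and $H_i$. Define

$$D_i=n^{-1}\mathbf 1\{i\notin J\}\{\xi_iF_i/p_i-\mathbb E(F_i\mid X_i)\},$$

$$\Theta_1=\|P_n\mathbb E\{\psi(\beta^*)\mid X\}\|+\|P_n\mathbb E\{\partial\psi(\beta^*)\mid X\}-M\|,$$

$$D^2=n^{-1}+\Theta_1^2+(P_n\mathbf 1_J)^2+\Big\|\sum D_i\Big\|^2+\sum\|D_i\|^2.$$

Unconditionally $\|\Theta_1\|_4\lesssim n^{-1/2}$, since its summands are bounded. Put $\eta_i=N^{1/4}D_i$ and $L=C(\mathcal E+\sqrt N\Theta_1^2)$. Then

$$\sum\mathbb E\|\eta_i\|^2\lesssim N^{-1/2}P_n(\mathbf 1_{J^c}/\hat u)\lesssim\mathcal E.$$

By (9) and $\varepsilon_1^2\ge N^{-1/2}$, we have $\sqrt N(P_n\mathbf 1_J)^2\lesssim\mathcal E^2\le\mathcal E$. Thus $\sqrt ND^2\lesssim\Gamma$, with $\Gamma$ as in Lemma A.3. In particular, $D$ is below a small constant outside an event of probability $O(L)$.

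When $D$ is that small,
$$\|P_n\Psi(\beta^*)\|+\|P_n\partial\Psi(\beta^*)-M\|\lesssim D,$$
and the second derivative of $P_n\Psi$ is bounded by $K+P_n(\xi H/p)\lesssim1$. For small $r_0$, the map $\beta\mapsto\beta-M^{-1}P_n\Psi(\beta)$ is therefore a $\frac12$-contraction of the $r_0$-ball into itself. Its fixed point is the unique root there, and $\|\hat\beta-\beta^*\|\lesssim D$.

Let $\varphi_i=b^\top\Psi_i(\beta^*)$. Taylor expansion gives

$$\hat\theta-\theta^*=P_n\varphi+O(D^2),\qquad|\hat\varphi_i-\varphi_i|\lesssim D(1+\xi_iH_i/p_i).$$

Since $n^{-2}\sum(1+\xi_iH_i/p_i)^2\lesssim D^2$, the triangle inequality gives

$$\sqrt{\widehat V/n}=n^{-1}\Big(\sum\varphi_i^2\Big)^{1/2}+O(D^2).$$

*Step 3: conditional approximation.* Let $z_0(X)=\mathbb E\{b^\top\psi(X,Y;\beta^*)\mid X\}$, which is bounded and has $Pz_0=0$. Set

$$\nu_i=\frac{\sqrt N}nz_0(X_i),\qquad A=\sum\nu_i,\qquad\chi_i=\frac{\sqrt N}n\mathbf 1\{i\notin J\}\Big\{\frac{\xi_iZ_i}{p_i}-z_1(X_i)\Big\}.$$

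By (9)–(10),
$$\sum|\sqrt N\varphi_i/n-\chi_i-\nu_i|=\sqrt NP_n(|z_1|\mathbf 1_J)\lesssim\mathcal E.$$
Together with Step 2, this puts $T$ in the form required by Lemma A.3. Also $\max|\nu_i|\lesssim\mathcal E$, $B=\gamma P_nz_0^2\lesssim1$, and

$$\sum\mathbb E|\chi_i|^3\lesssim N^{-1/2}P_n\frac{\hat a^3+\varepsilon_1^3}{\ell(\hat a)^2}\lesssim\mathcal E.$$

Using (9)–(10) once more,

$$\sigma^2=P_n\{\mathbf 1_{J^c}(z_2/\hat u-\gamma z_1^2)\}=\mathcal V(\hat u)-\gamma P_nz_1^2+O(\mathcal E).$$

Put $B_*=\gamma Pz_0^2$ and $\mathcal S=|\sigma^2/\sigma_*^2-1|+|B-B_*|$. By Lemma A.2 and (4), the unconditional $L_{4/3}$ norm of $\mathcal S$, restricted to the retained covariates, is $O(R)$. Discard also $\{\mathcal S>1/2\}$, at a cost $O(R)$. Then $\sigma\gtrsim1$, and Lemma A.3 gives, uniformly in $t$,

$$\mathbb P(T\le t\mid X_{1:n})=\Phi\big(t\sqrt{1+B/\sigma^2}-A/\sigma\big)+O(e^{C|A|}L).$$

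*Step 4: averaging over covariates.* Hoeffding's lemma bounds every fixed exponential moment of $A$. By Cauchy–Schwarz, the last remainder has expectation $O(R)$.

The derivative of $\Phi(ts-A/\sigma)$ with respect to $\log s$ is $O(1+|A|)$, uniformly in $t$. Replacing $(\sigma,B)$ by $(\sigma_*,B_*)$ therefore costs $O\{(1+|A|)\mathcal S\}$. This has expectation $O(R)$ by Hölder's inequality. Thus

$$\mathbb P(T\le t)=\mathbb E\,\Phi\Big(\frac{t\sqrt{\sigma_*^2+B_*}-A}{\sigma_*}\Big)+O(R).$$

By (4), the integrand has a bounded third derivative in $A$. Replace the i.i.d. summands of $A$, one at a time, by Gaussians with the same variance. The total cost is $O(n^{-1/2})$. For $A\sim\mathcal N(0,B_*)$, the expectation equals $\Phi(t)$. □

**Corollary A.5 (Growing pilots and adaptive batches).** *Let $f,v,\bar a,\delta,\kappa,\varepsilon$ be functions of training data of any size, independent of the evaluation batch. Suppose (A1)–(A4) and the geometry condition hold conditionally, with a common $K$, except on a training event of probability $\alpha$. Then the Kolmogorov distance of $T$ from $\mathcal N(0,1)$ is at most $\alpha+C\,\mathbb E\min\{1,R\}$.*

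*Now run the procedure on finitely many independent batches, using all earlier covariates and labels as training data for each. For fixed weights with $\sum_j\rho_j^2=1$, the distance of $\sum_j\rho_jT_j$ from $\mathcal N(0,1)$ is at most the sum of these bounds over the batches.*

*Proof.* Theorem A.4(a) shows that the stated quantity bounds the expected conditional Kolmogorov distance. This proves the first claim. For the second, replace the $T_j$ by independent standard Gaussians, beginning with the last batch. Conditioning on the earlier batches and on the Gaussians already inserted bounds the cost of each replacement. □

With positive weights, the combined statistic is affine and decreasing in $\theta^*$, so it inverts to an interval.

**Checking the loading conditions.** In the separated geometry, the first part of (A2) holds with $\varepsilon=0$ after enlarging $H$ and $K$. This covers means. It also covers log odds ratios whose group probabilities and fitted means stay away from $0$ and $1$.

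For linear and logistic coefficients, $Z=b^\top X\{Y-f(X)\}$. Scale so that $\|X\|\le1$. Take $\bar a=|b_0^\top X|$ and $\hat a_i=|\hat b^\top X_i|$ for unit vectors $b_0,\hat b$. The first part of (A2) holds with $\varepsilon=\min\{1,\|b_0-b/\|b\|\|\}$. A loading fitted entirely on the pilot has $\hat b=b_0$, so $\zeta=0$.

Alternatively, let $\hat b$ come from inverting a bounded empirical second-moment matrix with a well-conditioned mean. Hoeffding's inequality gives $\|\zeta\|_4\lesssim n^{-1/2}$. For linear regression this choice has $\varepsilon=0$, so (A4) holds.

Finally, suppose $\mathbb P(|b'^\top X|\le y)\lesssim y$ for all $y>0$ and all unit $b'$ in a neighborhood of $b_0$. For $y\ge n^{-2/3}$, this neighborhood has a $y$-net of size $n^{O(d)}$. Bernstein's inequality gives $P_n\mathbf 1\{|b'^\top X|\le2y\}\lesssim y$ on the whole net, except with probability $n^{O(d)}e^{-cn^{1/3}}$. The vector $\hat b$ leaves the neighborhood with exponentially small probability. The crossing condition follows.

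## B LEAST FAVORABLE INSTANCES

We prove Theorem A.4(b). All constants here are absolute.

Write $R=R_1+R_2+R_3$ in the order of (2). If $\omega<N^{-1/4}$, then $R_1>1$. If $k>\omega$, then $R_2+R_3\le3R_1$. So it suffices to attain $\min\{1,R_1\}$ always, and to attain $\min\{1,R_2\}$ or $\min\{1,R_3\}$ when that term is the largest, $\omega\ge N^{-1/4}$ and $k\le\omega$.

### B.1 A three-cell model

Let $X\in\{0,1,2\}$ have masses $(\frac78-x,\frac18,x)$. Take $\hat a=\bar a=(1,1,a_2)$ and $v=(1,0,0)$. For $R_1$, set $x=0$. For $R_2$ and $R_3$, set $x=w/8$ and $a_2=(k/\omega)^{3/4}$. Let

$$\psi(X,Y;\beta)=s(X)Y-\beta,\qquad g(\beta)=\beta_1+\beta_2^2,\qquad s(0)=s(1)=(1,0)^\top.$$

On cell $0$, let $Y\sim\mathcal N(0,1)$ and $f=0$. One other cell is *active* and is specified below. On the remaining cell, $Y=f=0$.

Every construction has $\mathbb E(Y\mid X)=0$, $|f|\le1$, $\|s\|\le\sqrt2$, $|s_1|\le\bar a+\varepsilon$ and $\mathbb E(|Y-f|^3\mid X)\le2$. Hence $\beta^*=0$, and (A1)–(A4) hold with $H=\sqrt2|Y-f|$. The instance with $x=0$ belongs to all three geometries. When $w=a_2$, we have $\mathbb P(\bar a\le y)\le y$, which gives the crossing condition.

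**The allocation.** We have $nx\gtrsim N^{7/16}$ whenever $x>0$. Outside an event of probability $O(e^{-cN^{7/16}})$, each cell frequency is between $0.9$ and $1.1$ times its mass. Lemma A.1 then applies with $K=10$.

Write $u_{[j]}$ for the allocation on cell $j$. Cell $0$ receives the largest value, so $1\le u_{[0]}\le3/2$. With $y=(\mu/\lambda)^{1/3}$, the other cells receive $\mathrm{clip}(y)$ and $\mathrm{clip}(ya_2^{4/3})$.

If $\delta=0$, then $y=0$. Otherwise $\lambda\gtrsim1+\mu$ gives $y\lesssim1$ and

$$y^3\lesssim\mu=\delta/S_\mu\lesssim\delta u_{[1]}\le\delta\max\{\kappa,y\}.$$

Thus $y\lesssim\omega$. Together with Lemma A.1(iii), this shows

$$u_{[1]}\asymp\omega,\qquad u_{[2]}\asymp k.$$

**Reduction.** Condition also on the queries in cell $0$. That cell contributes an $\mathcal N(0,\sigma^2)$ variable to $\sqrt N\hat\theta$, where $\sigma\asymp1$ except with probability $O(e^{-cN})$. On this event $\widehat V>0$ almost surely. The active cell contributes an independent variable $\Upsilon$. So the conditional probability of $T\le0$ is $\mathbb E\Phi(-\Upsilon/\sigma)$.

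Each bound below has a fixed sign and is uniform over the retained conditioning values. The discarded probabilities are negligible compared with $\min\{1,R\}\ge N^{-1/2}/4$.

### B.2 Rare errors: the first and third terms

On the active cell take $s=(s_1,0)^\top$, $Y=h(I-q_0)$ and $f=-hq_0$, where $I\sim\mathrm{Bernoulli}(q_0)$. The moment requirements hold if $q_0\le1$ and $h^3q_0\le1$. If the cell has $n'$ units and allocation $u$, then

$$\Upsilon=j(N_1-\rho),\qquad j=\frac{s_1h}{\sqrt Nu},\qquad N_1\sim\mathrm{Bin}(n',\gamma uq_0),\qquad\rho=\mathbb EN_1.$$

Suppose $z=j/\sigma\asymp1$. Separating the cases $N_1=0$, $N_1=1$ and $N_1\ge2$ gives

$$\mathbb E\Phi(-\Upsilon/\sigma)-\tfrac12=\rho\{z\Phi'(0)-\Phi(z)+\tfrac12\}+O(\rho^2)\gtrsim\rho\tag{11}$$

for small $\rho$, by strict concavity of $\Phi$ on $(0,\infty)$. Below, $c_4\le c_3$ are sufficiently small constants.

**First term.** Let cell $1$ be active. If $N\omega\ge c_3$, take

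$$h=\sqrt N\omega,\qquad q_0=c_4\min\{1,R_1\}/(N\omega).$$

Then $q_0\le1$, $h^3q_0\le c_4$, $j\asymp1$ and $\rho\asymp c_4\min\{1,R_1\}$. Now (11) gives the claim.

If $N\omega<c_3$, take $Y=0$ and $f=-1$ on that cell instead. With probability at least $3/4$ it receives no query, and then $\Upsilon\le-\sqrt N/9$. Thus $\mathbb P(T\le0)\ge0.7$ for large $N$.

**Third term.** Let cell $2$ be active, with

$$s_1=\varepsilon,\qquad h=\sqrt Nk/\varepsilon\ge1,\qquad q_0=c_4\min\{1,R_3\}/(Nwk).$$

Then $q_0\le h^3q_0\le c_4$, $j\asymp1$ and $\rho\asymp c_4\min\{1,R_3\}$. Again (11) gives the claim.

### B.3 Curvature: the second term

Let cell $2$ be active, with $f=0$ and $Y=\pm h$ equally likely, where $h^2=\min\{1,1/R_2\}$. Take $s(2)=(s_1,1)^\top$. In the crossing geometry let $s_1=a_2$, so that the loading is exact. In the unrestricted geometry let $s_1=0$. Then

$$\Upsilon=\Upsilon_0+\Xi,\qquad\Upsilon_0=\sqrt Ns_1\hat\beta_2,\qquad\Xi=\sqrt N\hat\beta_2^2.$$

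Here $\hat\beta_2=(Nu_{[2]})^{-1}\sum_{X_i=2}\xi_iY_i$ is symmetric. Its second and fourth moments give

$$\mathbb E\Xi\asymp\min\{1,R_2\},\qquad\mathbb E\Xi^2\le3(\mathbb E\Xi)^2+j^2\mathbb E\Xi,$$

where $j^2=\sqrt Nh^2/(Nu_{[2]})^2\lesssim N^{-3/2}k^{-2}\le1$. With $M_0=6\mathbb E\Xi+2j^2\lesssim1$, it follows that $\mathbb E(\Xi;\Xi\le M_0)\ge\mathbb E\Xi/2$.

We next check that $|\Upsilon_0|\lesssim1$ on $\{\Xi\le M_0\}$. Only the crossing case needs proof. There $R_2\ge R_1$ implies $a_2\le\omega^3$, so

$$\Upsilon_0^2\le\sqrt Na_2^2M_0\lesssim\frac{a_2^3}k+\frac{a_2^2}{Nk^2}=\frac{a_2^{5/3}}\omega+\frac1{N\omega^{3/2}k^{1/2}}\lesssim1.$$

The last step also uses $\omega\ge N^{-1/4}$ and $k\ge N^{-3/4}$. Since $\Upsilon_0$ is symmetric and $\Xi\ge0$,

$$\tfrac12-\mathbb E\Phi(-\Upsilon/\sigma)=\mathbb E\Big\{\Phi\Big(\frac{-\Upsilon_0}\sigma\Big)-\Phi\Big(\frac{-\Upsilon_0-\Xi}\sigma\Big)\Big\}\gtrsim\mathbb E(\Xi;\Xi\le M_0)\gtrsim\min\{1,R_2\}.$$

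This completes the proof of Theorem A.4(b). □

## C ADDITIONAL RELATED WORK

**Active inference.** The corrected score is that of Zrnic & Candès (2024). Program (1), its $\Lambda^{2/3}$ large-radius limit, and the comparison of the batch allocation with its population counterpart are due to Anonymous (2027). That paper traces the exponent $2/3$ to Wiens (2000). Proposition 3.1 turns the limit into a pointwise bound at every radius.

Li et al. (2025) and Ma & Candès (2026) regularize the policy in other ways and prove asymptotic normality. Kluger & Bates (2026) allow less smooth losses and repeated waves on one pool, and Skalnes & Oberst (2026) allow a fixed sample size. Wu et al. (2026) and Leiner et al. (2026) prove limit theorems for sequential designs. Our theorem does not cover those sampling schemes.

**Small propensities.** Ma & Wang (2020) derive non-Gaussian limits for inverse probability weighting. Dorn (2025) studies when thresholded doubly robust $t$-statistics remain valid under weak overlap. In those works the propensity is a feature of the population. Here it is optimized jointly over the batch for one direction of the score, which leads to the stability analysis in Lemma A.2 and to the separate terms in (2).

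**Normal approximation.** Bentkus et al. (1996) treat Student's statistic for independent summands. Lemma A.3 rests on Chen & Shao (2007). Pinelis & Molzon (2016) earlier combined that method with exponential tilting to obtain optimal-order bounds for the delta method. The fixed-weight combination in Corollary A.5 is the inverse normal method of Lehmacher & Wassmer (1999), and Zhang et al. (2020) use the same idea for batched bandits.
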